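# Sublinearly Many Greedy Selections Cannot Approach $1-e^{-1/\alpha}$ for Submodular Knapsack Problems

Claude

*Autonomous unpublished manuscript*

We study the maximization of a monotone submodular function on $n$ weighted items under a knapsack constraint, where items are selected by an $\alpha$-approximate incremental oracle. For equal weights, the greedy algorithm has approximation factor $1-e^{-1/\alpha}$. If every item weighs at most a $\lambda$-fraction of the capacity, a bound of Münch and Raach (2025) gives the factor $1-e^{-(1-\lambda)/\alpha}$.

We show that a loss linear in $\lambda$ is unavoidable with sublinearly many queries. For every $\alpha\ge1$ there is $c>0$ such that, for every sufficiently small fixed $\lambda$, exceeding $1-e^{-(1-c\lambda)/\alpha}$ requires $\Omega(n)$ queries. This holds for randomized algorithms that may evaluate arbitrary sets and may give the oracle any selection rule that is monotone in the marginal gains. Two distinct weights suffice for $\alpha>1$, and three suffice for an exact oracle. With such selection rules, the factor $\frac1{\alpha+1}-\varepsilon$ is attainable for arbitrary weights, using a number of queries linear in the largest size of a feasible set for fixed $\varepsilon>0$.

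Keywords: *Submodular maximization, knapsack, incremental oracle, query complexity, lower bound*

## 1. Introduction.

In polynomial time, monotone submodular functions can be maximized as well under a knapsack constraint as under a cardinality constraint. The known algorithms, however, differ in kind. For a cardinality constraint it suffices to ask repeatedly for a best next item. This remains possible on huge ground sets, provided that a subroutine finds such an item at least approximately. For a knapsack constraint, the optimal algorithms go through the items one by one. We ask whether a more inventive use of the subroutine could replace this enumeration.

**Definition 1.** *An **instance** $(I,f,w,B)$ consists of a set $I$ of $n$ items, a monotone increasing submodular function $f\colon2^I\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, a capacity $B$, and weights $0<w_i\le B$. A set $X$ is **feasible** if $w(X)\le B$. We write $\mathrm{Opt}$ for the largest value and $k$ for the largest cardinality of a feasible set, and $f(i|X):=f(X\cup\{i\})-f(X)$. The instance is **$\lambda$-small** if $w_i\le\lambda B$ for all $i$.*

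The oracle of Münch and Raach (2025) returns an item that maximizes $f(i|R)/w_i$ up to a factor $\alpha$. To make our lower bound independent of this particular rule, we let the algorithm choose a new rule in every call.

**Definition 2.** *Let $\alpha\ge1$. A **scored $\alpha$-approximate incremental oracle** receives a set $R\subseteq I$, a nonempty set $A\subseteq I\setminus R$ of candidates, and a nondecreasing function $\phi_i\colon\mathbb R_{\ge0}\to\mathbb R$ for each $i\in A$. It returns an item $i^*\in A$ with*
$$\phi_{i^*}\big(f(i^*|R)\big)\ge\phi_i\big(f(i|R)/\alpha\big)\quad\text{for all }i\in A.$$

The choice $A=I\setminus R$ and $\phi_i(y)=y/w_i$ gives the oracle of Münch and Raach. Other choices ask for the most valuable item that still fits, for the best item under modified weights, or for the lightest item whose gain reaches a threshold.

**Definition 3.** *An **algorithm** knows $I,w,B,\alpha$ and returns a feasible set. It learns about $f$ only through **queries**. Each query either evaluates $f$ on an arbitrary set or calls a scored $\alpha$-approximate incremental oracle. Randomization and unlimited computation are allowed. The **approximation factor** is the infimum of the expected output value divided by $\mathrm{Opt}$, over all instances with $\mathrm{Opt}>0$ and all oracles satisfying Definition 2.*

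### 1.1. Results.

Our main result is Theorem 2. For every $\alpha\ge1$ there is $c=c(\alpha)>0$ such that, for every sufficiently small fixed $\lambda>0$, an algorithm needs $\Omega(n)$ queries to exceed the factor
$$1-e^{-(1-c\lambda)/\alpha}$$
on $\lambda$-small instances. In the hard instances, $k$ does not depend on $n$. Thus algorithms with $o(n)$ queries stay a constant below $1-e^{-1/\alpha}$, whereas $k$ queries reach this factor under a cardinality constraint. For $\alpha=1$, no combination of $o(n)$ exact greedy selections and evaluations comes arbitrarily close to $1-e^{-1}$.

Our constant $c$ is very small, and we do not optimize it. The result is sharp in three other respects.

- The loss has the right order in $\lambda$, since the greedy algorithm achieves $1-e^{-(1-\lambda)/\alpha}$ with $O(k)$ queries.
- For $\alpha>1$ we use only two distinct weights, and one weight is a cardinality constraint. For $\alpha=1$ we use three.
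- The query bound is optimal up to a logarithmic factor, since $O(n\log n)$ evaluations give $1-e^{-1}-\varepsilon$ for fixed $\varepsilon>0$ (Ene and Nguyen 2019).

Theorem 3 complements this for arbitrary weights. With a scored oracle, $O_\varepsilon(k)$ queries give the factor $\frac1{\alpha+1}-\varepsilon$. For large $\alpha$, this is about twice the factor that Münch and Raach obtain with their unscored oracle.

### 1.2. Related work.

For a cardinality constraint, the greedy algorithm achieves $1-e^{-1}$ (Nemhauser et al. 1978), and polynomially many evaluations cannot give a larger constant (Nemhauser and Wolsey 1978). Goundan and Schulz (2007) obtained $1-e^{-1/\alpha}$ with an approximate incremental oracle.

For a knapsack constraint, Wolsey (1982) proved the factor $0.357\ldots$, and Münch and Raach (2025) extended his analysis to $\alpha>1$. Baliga et al. (2026) gave explicit tight instances for Wolsey's algorithm. They also determined the exact factor $0.429\ldots$ of the variant that skips items that do not fit and compares with the best singleton. Yaroslavtsev et al. (2020) reached $\frac12$ by augmenting each greedy prefix with one item. All these algorithms make $O(k)$ queries in our model, and the tight examples each concern a particular algorithm.

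Sviridenko (2004) reached $1-e^{-1}$ by enumerating triples. Pairs suffice (Kulik et al. 2021; Feldman et al. 2023), and Jiang et al. (2026) enumerate only singletons.

Li et al. (2022) showed that any constant factor requires $\Omega(n/k)$ evaluations. Jiang et al. (2026) showed that deterministic algorithms need $\Omega(n^{4/3})$ evaluations to reach exactly $1-e^{-1}$. Both bounds use unit weights, where $k$ calls of an exact incremental oracle give $1-e^{-1}$, so neither applies in our model. Hajiaghayi et al. (2026) separate knapsack from cardinality constraints in a different setting, namely single-pass streaming with non-monotone objectives. We are not aware of an earlier separation for incremental oracles.

Two of our ingredients are familiar. Truncating the objective so that large queries reveal nothing is a standard device in query lower bounds. The function $U$ in Section 3 follows the replication argument used to price options on jump processes (Cox and Ross 1976).

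## 2. Hiding an optimal solution from an incremental oracle.

We first reduce the lower bound to the construction of a few functions on an integer lattice. Given a finite set of *types*, a *state* $s$ assigns a nonnegative integer to each type. For a function $g$ on states, let $\Delta_ag(s):=g(s+e_a)-g(s)$. Expanding both sides verifies the product rule
$$\begin{aligned}\Delta_a\Delta_b(gQ)(s)={}&g(s+e_a+e_b)\,\Delta_a\Delta_bQ(s)+\Delta_bg(s+e_a)\,\Delta_aQ(s)\\&+\Delta_ag(s+e_b)\,\Delta_bQ(s)+Q(s)\,\Delta_a\Delta_bg(s).\end{aligned}\tag{1}$$
We call $g$ *residual* if $g\ge0$, $\Delta_ag\le0$ and $\Delta_a\Delta_bg\ge0$ for all types $a,b$, including $a=b$.

**Definition 4.** *A **template** is a finite set of types, partitioned into classes $0,\dots,r$. Class $j$ has a weight $W_j>0$, a multiplicity $k_j\in\mathbb N$, and a residual function $P_j$. With $Q:=\sum_jP_j$, we require that $Q(0)=1$ and that, for every state $s$ and class $j$, some type $a$ of class $j$ satisfies*
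$$-\Delta_aQ(s)\ge\frac{P_j(s)}{\alpha k_j}.\tag{2}$$
*The **capacity** is $B:=\sum_jk_jW_j$. The **value** is the maximum of $1-Q(s)$ over all states of total weight at most $B$.*

Here $P_j(s)$ is the value that $k_j$ hidden items of weight $W_j$ can still contribute. Condition (2) lets the oracle avoid returning them.

**Lemma 1.** *Consider a template of value $\rho$, and let $\gamma>0$. There is $\kappa>0$ such that the following holds for all sufficiently large $n$. For every algorithm with at most $\kappa n$ queries, there are an $n$-item instance with the weights and capacity of the template, and an oracle, on which the expected output value is at most $(\rho+\gamma)\mathrm{Opt}$.*

*Proof.* Let $\tau$ be the number of types, $k=\lfloor B/\min_jW_j\rfloor$, and $\eta:=\gamma/(2k)$. Split $I$ into parts $I_0,\dots,I_r$ of size at least $n/(r+2)$. Each item of $I_j$ receives weight $W_j$ and an independent, uniformly random type of class $j$. Independently, choose uniformly random sets $O_j\subseteq I_j$ of size $k_j$, and let $O$ be their union. With $s(X)$ counting the types in $X$, define
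$$f_0(X):=\min\{1,\ \eta|X|+1-Q(s(X))\},$$
$$f(X):=\min\Big\{1,\ \eta|X|+1-\sum_j\Big(1-\frac{|X\cap O_j|}{k_j}\Big)P_j(s(X\setminus O))\Big\}.$$
Each term of the sum is a product of two nonnegative, nonincreasing, supermodular set functions. By (1), it has the same three properties. Hence $f$ is normalized, monotone increasing and submodular, with $\mathrm{Opt}=f(O)=1$. Moreover, $f(X)=f_0(X)$ if $X\cap O=\emptyset$, and both equal $1$ if $|X|\ge1/\eta$.

We define *reference answers*, which do not depend on $O$ and are computed by inspecting the types of some items. Ties are broken by a fixed order of $I$.

- An evaluation of $X$ is answered by $f_0(X)$. We inspect $X$ if $|X|<1/\eta$.
- An oracle call with $|R|\ge1/\eta$ is answered by the first candidate.
- For any other call, we inspect $R$ and put $y_a:=\min\{1-f_0(R),\ \eta-\Delta_aQ(s(R))\}$. For each type $a$, we inspect the candidates in the class of $a$ in order of nonincreasing $\phi_i(y_a)$, until one of type $a$ is found or none remains. Among the items found, we return one with the largest score.

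If no item inspected for a query lies in $O$, the reference answer is valid for $f$. This is clear for evaluations. In the second case all marginal gains are zero, so the answer is valid provided that the candidates are listed in order of nonincreasing $\phi_i(0)$, and we list them in this way.

In the third case, a candidate $i\notin O$ of type $a$ has $f(i|R)=y_a$, and the item found for type $a$ has score at least $\phi_i(y_a)$. A candidate $i\in O_j$ has
$$f(i|R)=\min\{1-f_0(R),\ \eta+P_j(s(R))/k_j\}\le\alpha y_a$$
for the type $a$ given by (2). Since $i$ was not inspected, the search for type $a$ stopped before reaching $i$. It therefore found an item of score at least $\phi_i(y_a)\ge\phi_i(f(i|R)/\alpha)$.

Let the oracle for $f$ give the reference answer whenever it is valid, and an exact maximizer otherwise.

Now run the algorithm on reference answers, and let $J$ be the set of items that are inspected or output. Conditioned on the past, the type of an item not yet inspected is uniform in its class. Each search therefore inspects at most $\tau$ new items in expectation, and
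$$\mathbb E|J|\le\kappa n(1/\eta+\tau^2)+k.$$
The set $J$ is independent of $O$, and each item lies in $O$ with probability at most $k(r+2)/n$. Thus $\Pr[J\cap O\ne\emptyset]\le\gamma/2$ for small $\kappa$ and large $n$.

If $J\cap O=\emptyset$, the run on $f$ coincides with the reference run, and its output has value at most $\rho+\eta k=\rho+\gamma/2$. The expected value is therefore at most $\rho+\gamma$. By averaging, this also holds for some fixed choice of the types and of $O$. $\square$

## 3. A lower bound for instances with small items.

We recall the guarantee against which the lower bound is measured, with $w(R)$ and $B$ in the roles of the two capacities of the original statement.

**Theorem 1.** *(Münch and Raach 2025, Theorem 3) Let a feasible set $R$ be built from $\emptyset$ by repeatedly adding an item that maximizes $f(i|R)/w_i$ over $I\setminus R$ up to a factor $\alpha$. Then $f(R)\ge(1-e^{-w(R)/(\alpha B)})\mathrm{Opt}$.*

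On a $\lambda$-small instance, this process packs all items or reaches $w(R)>(1-\lambda)B$. This gives the factor $1-e^{-(1-\lambda)/\alpha}$.

Throughout this section, let $t:=1/\alpha$. Informally, our template works as follows. Light items have weight $1$, and heavy items weigh slightly less than an integer $N$. A solution with too few heavy items leaves almost one unit of capacity empty. The gains of the heavy items vary with the state in such a way that every solution pays a fixed price for this unit, whether or not it fills it. The price is the probability that a Poisson process supplies too few heavy items. Against this, taking discrete steps improves on the factor $1-e^{-t}$ by the equivalent of $t/2$ light items. We therefore need a probability larger than $t/2$.

**Multiplicities.** Let $Z$ be a vector of $r$ independent Poisson variables with integer mean $p$. We choose $r$ and $p$ so that $Z$ is lexicographically smaller than $(p,\dots,p)$ with probability greater than $t/2$.

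- If $\alpha>1$, take $r=1$ and $p$ large. By the central limit theorem, $\Pr[Z<p]\to\frac12$.
- If $\alpha=1$, take $r=2$ and $p=1$. The probability is $e^{-1}+e^{-2}=0.503\ldots$

Put $\nu:=rp$. Fix a finite set $L\subseteq\mathbb N_0^r$ of vectors lexicographically smaller than $(p,\dots,p)$, and $\varepsilon>0$, such that
$$\Pr[Z\in L]=t/2+(2\nu+5)\varepsilon.\tag{3}$$
Write $|h|:=\sum_jh_j$, and let $\bar h\ge1$ be an upper bound for $|h|$ on $L$.

**Two auxiliary functions.** For $x\ge0$ and $h\in\mathbb N_0^r$, let
$$U_0(x,h):=e^{-\nu(1-x)}\sum_{v\in\mathbb N_0^r:\ h+v\in L}\frac{(p(1-x))^{|v|}}{v_1!\cdots v_r!}.$$
With $\Delta_j$ denoting the difference in $h_j$, differentiation gives $\partial_xU_0+p\sum_j\Delta_jU_0=0$.

Let $U:=\xi(x)U_0+\omega(x)$, where $\xi$ and $\omega$ are smooth. We take $\xi=1$ on $[0,2]$ and $\xi=0$ on $[3,\infty)$. We take $\omega$ nondecreasing, zero on $[0,1]$, and affine on $[2,\infty)$ with slope at least $\sup|\xi'U_0|$. Then
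$$\partial_xU+p\sum_j\Delta_jU\ge0,\qquad U(1,h)=\mathbf 1_L(h),\qquad U(0,0)=\Pr[Z\in L].\tag{4}$$
The functions $\partial_xU$, $\partial_x^2U$ and $\Delta_jU$ are bounded, and $\Delta_jU=0$ if $|h|>\bar h$.

Next, let $\theta:=t/(15\nu)$ and $\beta:=1-\theta$. For $0<u\le1$ and $d\in\mathbb N_0$, define
$$\mu(u):=\min_{d'\in\mathbb N_0}\big(ud'+\beta^{d'}/\theta\big),\qquad\Pi(u,d):=ud+\beta^d/\theta-\mu(u)\ge0.$$
We have $\Pi(u,d+1)-\Pi(u,d)=u-\beta^d$. This implies $\Pi(1,0)=0$ and
$$\Pi(u,d)\ge\Pi(u',d)\quad\text{if }u\ge u'\ge\beta^d.\tag{5}$$
Indeed, $\mu(u')$ is then attained at some $d'\le d$, so that $\Pi(u,d)\ge\Pi(u',d)+(u-u')(d-d')$.

**The template.** We use constants $C,K,M,N$, chosen below in this order, and a large multiple $m$ of $K$. Let $\sigma:=1/m$.

Class $0$ has weight $1$, multiplicity $m$, and two *light* types, called *plain* and *marked*. Each class $j\in\{1,\dots,r\}$ has weight $N-\zeta_j$, multiplicity $p$, and a single *heavy* type, also denoted by $j$. Here $\zeta_1:=\sigma$ and, if $r=2$, $\zeta_2:=\sigma/\bar h$.

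Consider a state with $\ell$ light items, $z$ of them marked, and with heavy counts $h$. Put $x:=\sigma\ell$ and $u:=\beta^{K\sigma z}$, and define
$$\Psi:=\ell+(N-\varepsilon)|h|+\Big(\frac t2+(2\nu+1)\varepsilon-\nu N\Big)x+U(x,h)-C\,\Pi(u,|h|)-\varepsilon u.$$
For $j\ge1$, let
$$g_j:=\Delta_j\Psi-\varepsilon=N-2\varepsilon+\Delta_jU(x,h)+C(\beta^{|h|}-u).$$
Finally, let $G:=p\sum_{j\ge1}g_j$ and $g_0:=1-\sigma G$, and set
$$Q:=e^{-t\sigma(\Psi-\Psi(0))},\qquad P_0:=g_0Q,\qquad P_j:=p\sigma g_jQ\quad(j\ge1).$$
Then $\sum_jP_j=Q$ and $Q(0)=1$.

The term $C\Pi$ gives the heavy items the diminishing returns that $U$ alone lacks. Each heavy item lowers the relative gain of further heavy items, and marked items restore it.

**The constants.** From now on, $a,b$ denote light types and $i,i',j$ denote heavy types. Let $D:=C\theta\beta^{|h|}$. Choose $C\ge1$ so large that, for all states and all $m$,
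$$-2D\le\Delta_ig_j\le-\frac D2,\qquad0\le\Delta_i\Delta_{i'}g_j\le2\theta D,\qquad|\Delta_a\Delta_ig_j|\le\frac{t\sigma D}4.\tag{6}$$
This is possible because, without the term $\Delta_jU$, the three differences equal $-D$, $\theta D$ and $0$. The contributions of $\Delta_jU$ vanish for $|h|>\bar h$. Otherwise, the first two are bounded by a constant and the third by a constant times $\sigma$, independently of $C$.

Choose an integer $K$ with $\varepsilon K\ln(1/\beta)>\nu C$. By the formula for $g_j$, there is $M\ge C$, independent of $N$ and $m$, with
$$|g_j-N|\le M,\qquad|\Delta_ag_j|\le M\sigma,\qquad|\Delta_a\Delta_bg_j|\le M\sigma^2.\tag{7}$$
Choose an integer $N\ge100\nu\alpha^2M$.

The next three lemmas hold for all sufficiently large multiples $m$ of $K$. Constants in $O(\cdot)$ may depend on everything fixed so far, but not on $m$ or on the state. For light and heavy types alike, we write $q_a:=-\Delta_aQ/Q=1-e^{-t\sigma\Delta_a\Psi}$.

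**Lemma 2.** *The functions $P_0,\dots,P_r$ are residual.*

*Proof.* We first show that
$$\Delta_a\Psi\ge1-O(\sigma),\qquad\Delta_a\Delta_b\Psi\le O(\sigma^2).\tag{8}$$
The terms of $\Psi$ involving $x$ have first differences $O(\sigma)$ and second differences $O(\sigma^2)$. The terms involving $z$ are $-(C|h|+\varepsilon)u$, which is increasing and concave in $z$, and $C\mu(u)$.

Let $u_0>u_1>u_2$ be consecutive values of $u$, and let $d$ attain $\mu(u_1)$. Then $du_1\le\mu(u_1)\le1/\theta$, and $\mu(u)\le\mu(u_1)+d(u-u_1)$ for all $u$. Hence
$$\mu(u_0)-\mu(u_1)\le d(u_0-u_1)=O(\sigma),$$
$$\mu(u_0)-2\mu(u_1)+\mu(u_2)\le d(u_0-2u_1+u_2)=O(\sigma^2).$$
This proves (8). Together with (7), it yields
$$q_a\ge t\sigma/2,\qquad t\sigma N/2\le q_i\le2t\sigma N,\qquad g_j\ge N/2,\qquad g_0\ge1/2.\tag{9}$$
In particular, $P_0,\dots,P_r$ are positive. We also use that $D\le M$, and that the differences of $g_0$ are bounded in absolute value by $\nu\sigma$ times the corresponding bounds in (6) and (7).

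*First differences.* For any function $g$, we have $\Delta_a(gQ)/Q=(1-q_a)\Delta_ag-gq_a$, and likewise for heavy types. For $g=g_j$, this is at most $M\sigma-Nt\sigma/4<0$ in a light direction, and it is negative in a heavy direction by (6). For $g=g_0$, it is at most $\nu M\sigma^2-t\sigma/4<0$ in a light direction and at most $2\nu M\sigma-Nt\sigma/4<0$ in a heavy direction.

*Second differences.* For any two types, light or heavy,
$$\frac{\Delta_a\Delta_bQ}Q=q_aq_b+(1-q_a)(1-q_b)\big(e^{-t\sigma\Delta_a\Delta_b\Psi}-1\big).$$
We apply $e^{-y}-1\ge-y$ together with (8), with $\Delta_a\Delta_i\Psi=\Delta_ag_i\le M\sigma$, and with $\Delta_i\Delta_{i'}\Psi=\Delta_ig_{i'}\le-D/2$. By (9), this gives
$$\frac{\Delta_a\Delta_bQ}Q\ge\frac{q_aq_b}2,\qquad\frac{\Delta_a\Delta_iQ}Q\ge\frac{q_aq_i}2,\qquad\frac{\Delta_i\Delta_{i'}Q}Q\ge\frac{t\sigma D}3.$$

We insert these bounds into (1) and use $\sigma\le2\alpha q_a$ and $\sigma\le2\alpha q_i/N$. For $g_jQ$, we obtain
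$$\frac{\Delta_a\Delta_b(g_jQ)}Q\ge\frac N4q_aq_b-M\sigma(q_a+q_b)-M\sigma^2\ge q_aq_b\Big(\frac N4-8\alpha^2M\Big)\ge0,$$
$$\frac{\Delta_a\Delta_i(g_jQ)}Q\ge q_i\Big(\frac N4q_a-M\sigma\Big)+\frac D2\Big(q_a-\frac{t\sigma}2\Big)\ge0.$$
For $\Delta_i\Delta_{i'}(g_jQ)$, all four terms of (1) are nonnegative. For $g_0Q$, we obtain
$$\frac{\Delta_a\Delta_b(g_0Q)}Q\ge\frac{q_aq_b}4-\nu M\sigma^2(q_a+q_b)-\nu M\sigma^3\ge q_aq_b\Big(\frac14-O(\sigma)\Big),$$
$$\frac{\Delta_a\Delta_i(g_0Q)}Q\ge\frac{q_aq_i}4-2\nu\sigma Dq_a-\nu M\sigma^2q_i-\frac{\nu t\sigma^2D}4\ge q_aq_i\Big(\frac14-\frac{5\nu\alpha M}N-O(\sigma)\Big),$$
$$\frac{\Delta_i\Delta_{i'}(g_0Q)}Q\ge\frac{t\sigma D}6-2\nu\sigma D(q_i+q_{i'})-2\nu\sigma\theta D\ge\sigma D\Big(\frac t{30}-O(\sigma)\Big).$$
All three bounds are nonnegative for large $m$. $\square$

Next, we show that the oracle can always avoid the hidden items.

**Lemma 3.** *Condition (2) holds for every state and every class.*

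*Proof.* For a heavy class, (2) reads $q_j\ge t\sigma g_j$. This holds because $q_j=t\sigma(g_j+\varepsilon)-O(\sigma^2)$.

For class $0$, we need a light type $a$ with $q_a\ge t\sigma(1-\sigma G)$. It suffices to find one with
$$\Delta_a\Psi\ge1+\sigma(t/2+\varepsilon-G)-O(\sigma^2).\tag{10}$$
Indeed, $G$ is bounded, so (10) and $1-e^{-y}\ge y-y^2/2$ give $q_a\ge t\sigma\big(1+\sigma(\varepsilon-G)-O(\sigma^2)\big)$.

By (4) and the definition of $G$, the plain type satisfies
$$\begin{aligned}\Delta_{\rm plain}\Psi&\ge1+\sigma\Big(\frac t2+(2\nu+1)\varepsilon-\nu N-p\sum_j\Delta_jU\Big)-O(\sigma^2)\\&=1+\sigma\Big(\frac t2+\varepsilon-G+\nu C(\beta^{|h|}-u)\Big)-O(\sigma^2).\end{aligned}$$
If $u\le\beta^{|h|}$, this proves (10).

Otherwise $z<|h|m/K$. Since $m/K$ is an integer, the next value $u':=u\beta^{K\sigma}$ still satisfies $u'\ge\beta^{|h|}$. By (5) and the choice of $K$,
$$\Delta_{\rm marked}\Psi-\Delta_{\rm plain}\Psi\ge\varepsilon(u-u')\ge\sigma\nu Cu.$$
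Hence the marked type satisfies (10). $\square$

We have therefore constructed a template, and it remains to bound its value.

**Lemma 4.** *The value of the template is at most $1-e^{-t(1-2\varepsilon\sigma)}$.*

*Proof.* A state of weight at most $B$ satisfies
$$\ell+N|h|\le m+\nu N+\sum_j\zeta_j(h_j-p).$$
The last sum is smaller than $1$, because $|h|\le B/(N-1)\le m$. It is negative for $h\in L$, by the choice of the $\zeta_j$. All other terms are integers, so
$$\ell+N|h|\le m+\nu N-\mathbf 1_L(h).$$
By (8), adding plain items increases $\Psi$. To bound $\Psi$ from above, we may thus assume equality, and then $|x-1|=O(\sigma)(1+|h|)$. Since $\partial_xU$ is bounded, $U(1,h)=\mathbf 1_L(h)$ and $\Pi\ge0$, we get
$$\begin{aligned}\Psi&\le\big(m+\nu N-\mathbf 1_L(h)\big)-\varepsilon|h|+\frac t2+(2\nu+1)\varepsilon-\nu N+\mathbf 1_L(h)+O(\sigma)(1+|h|)\\&\le m+\frac t2+(2\nu+2)\varepsilon.\end{aligned}$$
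By (3) and (4), $\Psi(0)=U(0,0)-\varepsilon=t/2+(2\nu+4)\varepsilon$. Hence $\Psi-\Psi(0)\le m-2\varepsilon$, which proves the claim. $\square$

The main result follows by combining the four lemmas.

**Theorem 2.** *For every $\alpha\ge1$ there are $c,\lambda_0>0$ with the following property. For each $0<\lambda\le\lambda_0$ there is $\kappa>0$ such that, for all sufficiently large $n$, every algorithm with at most $\kappa n$ queries has approximation factor at most*
$$1-e^{-(1-c\lambda)/\alpha}$$
*on $\lambda$-small instances with $n$ items. This holds already for instances in which $k$ is independent of $n$ and which have two distinct weights if $\alpha>1$, or three if $\alpha=1$.*

*Proof.* Let $m$ be the smallest multiple of $K$ with $m\ge N/\lambda$. For sufficiently small $\lambda$, Lemmas 2–4 apply and $m\le2N/\lambda$. The template has $r+1$ distinct weights, each at most $N\le\lambda m\le\lambda B$.

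Apply Lemma 1 with $\gamma:=e^{-t(1-2\varepsilon\sigma)}-e^{-t(1-\varepsilon\sigma)}>0$. It bounds the approximation factor by $1-e^{-t(1-\varepsilon\sigma)}$. The claim follows with $c:=\varepsilon/(2N)$, which depends only on $\alpha$. $\square$

Thus the loss that Theorem 1 incurs for unused capacity can be reduced by at most a factor depending on $\alpha$, unless linearly many queries are made.

## 4. An algorithm with a scored incremental oracle for arbitrary weights.

We now show that scored oracles do allow a substantial improvement when items may be large. Guessing marginal gains and taking the lightest item that reaches each guess is an idea of Ene and Nguyen (2019). We combine it with the analysis of the locally greedy heuristic by Goundan and Schulz (2007). For $\alpha=1$, the resulting factor is already known (Yaroslavtsev et al. 2020).

**Algorithm 1.** The input is an instance and an integer $H\ge1$. In every oracle call, the candidates are the items outside $R$ that still fit. The call is skipped if there are none.

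1. Call the oracle with $R=\emptyset$ and $\phi_i(y)=y$. Let $v$ be the value of the returned item.
2. For every sequence of at most $H$ thresholds from $\{v/H^2,2v/H^2,\dots,v\}$, start with $R=\emptyset$ and do the following.
   - (a) For each threshold $y^*$ in turn, add to $R$ the item returned for $\phi_i(y)=\mathbf 1[y\ge y^*]/w_i$.
   - (b) While some item fits, add to $R$ the item returned for $\phi_i(y)=y/w_i$.
3. Return the best set constructed.

**Theorem 3.** *With a scored $\alpha$-approximate incremental oracle, Algorithm 1 makes at most $(H^2+1)^H(k+1)+2$ queries and has approximation factor at least $\frac1{\alpha+1}-\frac1H$.*

*Proof.* Each sequence needs at most $k$ oracle calls and one evaluation, which gives the query bound. Step 1 ensures $\max_if(\{i\})/\alpha\le v\le\mathrm{Opt}$.

Let $O$ be an optimal solution. If $|O|\le H$, put $O_1:=O$ and $O_2:=\emptyset$. Otherwise, by submodularity, one of the $H$ heaviest items of $O$, say $o^*$, satisfies $f(O\setminus\{o^*\})\ge(1-1/H)\mathrm{Opt}$. Let $O_1$ consist of the other $H-1$ heaviest items, and let $O_2:=O\setminus(O_1\cup\{o^*\})$.

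We construct a threshold sequence by processing the items $o\in O_1$ in turn. Round $f(o|R)/\alpha$ down to a multiple of $v/H^2$. If the result is zero, skip $o$; otherwise use it as the next threshold. Inductively, $w(R)$ is at most the weight of the items already processed, so $o$ is a candidate. The returned item therefore reaches the threshold and weighs at most $w_o$.

For this sequence, let $R_1$ and $S$ be the sets after steps (a) and (b). Then $w(R_1)\le w(O_1)$ and
$$\sum_{o\in O_1}f(o|S)\le\alpha f(R_1)+\alpha v/H.$$

If $O_2\not\subseteq S$, let $o\in O_2\setminus S$ maximize $\delta:=f(o|S)/w_o$. At the end, $o$ no longer fits. The items added in step (b) while $o$ was a candidate thus weigh more than $B-w(R_1)-w_o$. This is at least $w(O_2)$, because $w_{o^*}\ge w_o$. Each of these items has gain at least $\delta/\alpha$ per unit of weight. Therefore
$$\sum_{o'\in O_2}f(o'|S)\le\delta\,w(O_2)\le\alpha\big(f(S)-f(R_1)\big).$$
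The outer inequality is trivial if $O_2\subseteq S$. By submodularity,
$$(1-1/H)\mathrm{Opt}\le f(S)+\sum_{o\in O_1\cup O_2}f(o|S)\le(1+\alpha)f(S)+\alpha\,\mathrm{Opt}/H,$$
and rearranging proves the claim. $\square$

## 5. Conclusion.

With $o(n)$ queries to a scored incremental oracle and to $f$, a knapsack constraint is strictly harder than a cardinality constraint, even if the oracle is exact. When $k=o(n)$, the best factor on $\lambda$-small instances is $1-e^{-1/\alpha}-\Theta_\alpha(\lambda)$ as $\lambda\to0$. For arbitrary weights, the supremum of the attainable factors is at least $\frac1{\alpha+1}$ and strictly less than $1-e^{-1/\alpha}$.

We have not determined this supremum or the best constant in front of $\lambda$. We also do not know whether $o(n)$ queries with an exact oracle can approach $1-e^{-1}$ when there are only two distinct weights.
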